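# Exact Time-Varying Resource Allocation for High-Order Agents From One-Bit Comparisons, and the Input It Requires

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents with $n$th-order integrator dynamics must follow the optimum of a time-varying resource allocation problem without a model of their costs. The costs are strongly convex with bounded Hessians. The optimum, measured from the local demands, has a known bound on its size and a known bound $L$ on its $n$th derivative. First, sampled one-bit comparisons of neighboring marginal costs, taken at the physical allocations, are shown to give exponential convergence with bounded inputs and exact resource balance. This holds when the Hessians are diagonal or vary uniformly continuously along the optimum. The agents share a clock, and their sampling rate grows with time. Second, for at least three agents and any nontrivial range of curvatures, the least input bound that permits exact tracking is shown to lie between $(c_0n/\ln n)^{2n}L$ and $(Cn/\ln n)^{2n}L$ for $n\ge2$, with constants independent of $n$. The lower bound covers every deterministic centralized controller that observes the marginal costs exactly and continuously. For diagonal Hessians, relayed comparison bits attain the upper bound.**

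***Index Terms*—Distributed time-varying resource allocation, feedback optimization, fundamental limits, high-order systems, one-bit measurements.**

## I. Introduction

In time-varying resource allocation, a network divides a changing demand among its members at the least total cost. When the members are generators or vehicles, each allocation is the output of a high-order system and cannot be changed at will.

Ding, Ren, and Meng [1] proposed signum-based algorithms for exact tracking by $n$th-order agents with nonidentical Hessians. Their analysis assumes quadratic costs whose coefficients have $n$ bounded time derivatives. Each signum acts on a combination of a price difference and its first $n-1$ derivatives. Other exact methods [2], [3], [4] use Hessians and time derivatives of gradients.

An agent without a cost model has much less information. It can measure its marginal cost only at the allocation that it currently occupies, so it cannot solve the problem on a virtual system and then follow the answer. The measured signal may also be too irregular to differentiate. Is exact tracking still possible with bounded inputs? If so, how strong must the actuators be?

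This article answers both questions for strongly convex costs with bounded Hessians. The optimal deviation from the local demands is assumed to be bounded, with $n$th derivative at most $L$.

1. For every order, the signs of the marginal cost differences on the edges suffice (Theorem 1). Nothing else is exchanged, and the costs need not be quadratic. Diagonal Hessians may vary arbitrarily in time. Nondiagonal ones must satisfy a continuity condition.
2. If measurements are relayed through the network, inputs of size $(Cn/\ln n)^{2n}L$ suffice (Theorem 2). Comparison bits achieve this for diagonal Hessians, and marginal cost values achieve it for all Hessians.
3. With at least three agents and uncertain curvature, every deterministic controller needs inputs of size $(c_0n/\ln n)^{2n}L$ (Theorem 3).

If the optimal trajectory and its derivatives were known, any input bound above $L$ would suffice [5]. Thus even slight uncertainty about time-varying Hessians multiplies the required input by $n^{(2+o(1))n}$. For diagonal Hessians, reducing the measurements to signs costs at most a further factor $C^n$.

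*Comparison With Related Works:* Feedback optimization uses measurements at the physical state, but typically guarantees only a bounded tracking error [6]. The exact methods of [7] use a model of the time variation. Higher order sliding modes achieve exactness by differentiating a sufficiently smooth output [8], which is unavailable here. Feeding the sign back directly also fails, because relay loops of relative degree three or more are unstable [9]. The recent binary-information schemes [10], [11] treat static problems with first-order updates. To our knowledge, neither exact high-order tracking from signs alone nor the required input has been established before.

Several ingredients come from elsewhere. Extrapolation of past solutions is used in prediction-correction methods such as [12], where gradients can be queried at arbitrary points. The quadratically spaced nodes are those of Güntürk's sigma-delta filters [13]. Shrinking the working scale follows the zooming idea of [14]. A dither with decreasing amplitude and increasing frequency appears in extremum seeking [15].

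## II. Preliminaries

### A. Notation

There are $N\ge2$ agents and $d$ resources. A symbol without an agent index denotes the stacked vector, and $\|\cdot\|$ is the Euclidean norm or its induced norm. Let
$$\mathcal X=\Big\{x\in\mathbb R^{Nd}:\sum_i x_i=0\Big\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal X$. The letter $C$ denotes positive constants that depend only on $N$, $d$, and the condition number $\kappa$ defined below. They never depend on $n$.

### B. Polynomial Estimates

Let $\chi$ be the polynomial of degree $2n-1$ with $\chi(0)=0$, $\chi(1)=1$, and $\chi'(t)$ proportional to $[t(1-t)]^{n-1}$. On $[0,1]$,
$$0\le\chi\le1,\qquad 0\le\chi'\le(2n-1)\binom{2n-2}{n-1}4^{1-n}\le2\sqrt n.$$
The *blend* from $y_0$ to $y_1$ on an interval is $(1-\chi)y_0+\chi y_1$, with $\chi$ rescaled to that interval. It matches $y_0$ at the left endpoint and $y_1$ at the right endpoint, together with $n-1$ derivatives.

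*Lemma 1:* If a vector polynomial $p$ of degree at most $3n$ satisfies $\|p\|\le R$ on an interval of length $\tau$, then $\|p^{(n)}\|\le R\,n!\,(250/\tau)^n$ there.

*Proof:* Take a scalar projection and rescale the interval to $[-1,1]$. Bernstein's inequality [16, Ch. 4] states that $|p(\zeta)|\le R|\zeta+\sqrt{\zeta^2-1}|^{3n}$, with the branch of modulus at least one. Hence $|p(\zeta)|\le125^nR$ for $|\zeta|\le2$. Apply Cauchy's estimate on unit discs and undo the scaling. ∎

### C. Graph Theory

The agents are the nodes of a fixed undirected graph with edge set $\mathcal E$. The neighbors of agent $i$ form the set $\mathcal N_i$.

*Assumption 1:* Every two nodes are joined by a path.

## III. Problem Statement

The agents obey
$$q_i^{(n)}=u_i,\qquad q_i,u_i\in\mathbb R^d,\tag{1}$$
and must track
$$q^\star(t)=\arg\min\Big\{\sum_if_i(q_i,t):\sum_iq_i=\sum_ic_i(t)\Big\}.\tag{2}$$
As in [1], agent $i$ knows its demand $c_i$ and the first $n$ derivatives of $c_i$. Put
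$$x=q-c,\qquad r=q^\star-c\in\mathcal X.$$
The tracking error is $x-r$, and the input to be bounded is $x^{(n)}=u-c^{(n)}$.

The agents share a clock. At time zero, $x$ and its first $n-1$ derivatives vanish. Each agent can reach this state beforehand by local control.

*Assumption 2:* Each $f_i(\cdot,t)$ is of class $C^2$, with $mI\preceq\nabla^2f_i\preceq MI$ for known $0<m\le M$. Write $\kappa=M/m$.

*Assumption 3:* For known $\rho,L>0$, one has $\|r(t)\|\le\rho$, and $r^{(n-1)}$ exists and is $L$-Lipschitz.

*Assumption 4:* One of the following holds.

(a) All Hessians are diagonal. In this case set $h_*=\infty$.

(b) For a known $h_*>0$, all $i$, all $e\in\mathbb R^d$, and all $|t-t'|\le h_*$,
$$\|\nabla^2f_i(q_i^\star(t)+e,t)-\nabla^2f_i(q_i^\star(t')+e,t')\|\le\frac{m}{2N^2\sqrt d}.$$

*Remark 1:* The Lipschitz condition in Assumption 3 says that the optimum is itself a trajectory of (1) with bounded $u-c^{(n)}$. Assumption 4(a) always holds for a single resource. A number $h_*$ as in (b) exists whenever the Hessians and $q^\star$ are uniformly continuous.

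The marginal cost of agent $i$ is $\lambda_i(t)=\nabla f_i(q_i(t),t)$. At the optimum, all marginal costs equal a common vector $\lambda^\star(t)$.

When sampled, the comparator on edge $\{i,j\}$ gives its endpoints the vector $s_{ij}=-s_{ji}\in\{-1,1\}^d$ of signs of $\lambda_i-\lambda_j$. Ties may be resolved arbitrarily. A *reading* is the vector $v$ with $v_i=\sum_{j\in\mathcal N_i}s_{ij}$. For every $g\in\mathbb R^{Nd}$,
$$v\in\mathcal X,\qquad\|v\|\le V:=N^{3/2}\sqrt d,\qquad g^\top v=\sum_{\{i,j\}\in\mathcal E}s_{ij}^\top(g_i-g_j).\tag{3}$$

## IV. Resource Allocation From Measured Marginal Costs

We first develop a predictor and a corrector. We then combine them into two algorithms and prove the lower bound.

### A. Prediction and Correction

*1) Selection of the Schedule:* Set
$$\bar L=\max\Big\{L,\frac{2\rho}{n!\,h_*^n}\Big\},\qquad h_0=\Big(\frac{2\rho}{n!\,\bar L}\Big)^{1/n}\le h_*.$$
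Under Assumption 4(a), $\bar L=L$.

A *schedule* is a positive nonincreasing sequence $(h_k)$, starting at this $h_0$, such that
$$\sum_kh_k=\infty,\qquad h_k^n\le2h_{k+j}^n\quad(0\le j\le2n^2).\tag{4}$$
Epoch $k$ is $[t_k,t_{k+1}]$, where $t_0=0$ and $t_{k+1}=t_k+h_k$. Its tolerance is $\varepsilon_k=\bar L\,n!\,h_k^n$.

The *exponential schedule* is
$$t_k=T\ln(1+k/K),\qquad K=8n^3,\qquad T=h_0/\ln(1+1/K).$$
For this choice, $T/(K+k+1)\le h_k\le T/(K+k)$. These inequalities imply (4). They also show that $E(t)=2\rho e^{-nt/T}$ satisfies
$$\varepsilon_k/2\le E(t)\le2\varepsilon_k\quad\text{on epoch }k.\tag{5}$$

Both algorithms generate estimates $z_k\in\mathcal X$ for which
$$\|z_k-r(t_k)\|\le\varepsilon_k.\tag{6}$$
For $k<n^2$, set $z_k=0$. Then (6) holds because $\varepsilon_k\ge\varepsilon_0/2=\rho$.

*2) Prediction:* For $k\ge n^2$, let $p_k$ be the polynomial of degree less than $n$ with
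$$p_k(t_{k-1-j^2})=z_{k-1-j^2},\qquad j=0,\dots,n-1.$$
This spacing makes the error amplification independent of $n$.

*Lemma 2:* Let Assumption 3 hold, and let (6) hold at all indices below $k$. For an integer $1\le B\le n$, put $\Lambda_B=160Be^{2\pi\sqrt B}$. On each epoch $j$ with $k-1\le j<k+2B$,
$$\|p_k-r\|\le\Lambda_B\varepsilon_j,\qquad\|\dot p_k-\dot r\|\le\Lambda_B\varepsilon_j/h_j\quad\text{a.e.}$$

*Proof:* Write $h=h_{k-1}$, $\tau_i=t_{k-1-i^2}$, and $\sigma=4B$, and let
$$S=\prod_{i\ge1}\Big(1+\frac{\sigma}{i^2}\Big)=\frac{\sinh\pi\sqrt\sigma}{\pi\sqrt\sigma}\le e^{2\pi\sqrt B}.$$
For complex $\zeta$ with $|\zeta-\tau_0|\le\sigma h$, condition (4) gives
$$|\zeta-\tau_i|\le2^{1/n}h(\sigma+i^2),\qquad|\tau_i-\tau_l|\ge h|i^2-l^2|.$$
For $1\le l<n$,
$$\prod_{\substack{1\le i<n\\ i\ne l}}\frac{i^2}{|i^2-l^2|}=\frac{2\,((n-1)!)^2}{(n-1-l)!\,(n-1+l)!}\le2.$$
The Lagrange basis polynomials therefore satisfy $|\ell_0(\zeta)|\le2S$ and $|\ell_l(\zeta)|\le4\sigma S/l^2$. Thus $\sum_l|\ell_l(\zeta)|\le9\sigma S$.

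The disc of radius $h$ about any $t\in[t_{k-1},t_{k+2B}]$ lies in the region just considered. Cauchy's estimate gives $\sum_l|\dot\ell_l(t)|\le9\sigma S/h$.

Let $p$ interpolate the true values $r(\tau_i)$. The data errors are at most $2\varepsilon_{k-1}$, so $\|p_k-p\|$ and $h\|\dot p_k-\dot p\|$ are at most $18\sigma S\varepsilon_{k-1}$.

Next apply the interpolation remainder bound to each scalar projection of $r-p$. Apply it also to the derivative, which has a zero between consecutive nodes by Rolle's theorem. This gives
$$\|r-p\|\le\frac L{n!}\prod_{i=0}^{n-1}|t-\tau_i|\le2\sigma S\varepsilon_{k-1},\qquad
\|\dot r-\dot p\|\le\frac L{(n-1)!}\prod_{i=1}^{n-1}|t-\tau_i|\le\frac{2S\varepsilon_{k-1}}h.$$
Add the estimates, and use $\varepsilon_{k-1}\le2\varepsilon_j$ and $h\ge h_j$. ∎

*3) Correction:* The readings in the next lemma need not be used in chronological order.

*Lemma 3:* Let Assumptions 1, 2, and 4 hold. There are $a\in(0,1/(2\kappa)]$ and $A\ge1$, depending only on $N,d,\kappa$, with the following property. Let $\Lambda\ge1$ and $P=\lceil A\Lambda^2\rceil$. Suppose that $e_0\in\mathcal X$, $\|e_0\|\le\Lambda\varepsilon_k$, and
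$$e_{l+1}=e_l-a\varepsilon_kv_l.$$
Here $v_l$ is a reading taken during epoch $k$, at a time when $x-r$ belongs to $\mathcal X$ and is within $a\varepsilon_k$ of $e_l$. Then $\|e_l\|\le A\Lambda\varepsilon_k$ for as long as the recursion is defined, and $\|e_P\|\le\varepsilon_k$.

*Proof:* Choose the unit of length so that $\varepsilon_k=1$. Put $A_0=\max\{(Nd)^{3/2},\sqrt\kappa\}$ and $\alpha=1/(3A_0)$. We construct $\Psi:\mathcal X\to[0,\infty)$ with $\Psi(0)=0$ and the following properties, where $A_1,b>0$ depend only on $N,d,\kappa$.

- (P1) $\nabla\Psi$ is $A_1$-Lipschitz.
- (P2) $\Psi(e')\le\Psi(e)$ implies $\|e'\|\le A_0\|e\|$.
- (P3) $\nabla\Psi(e)^\top v\ge b$ for every reading of epoch $k$ taken at an error $e\in\mathcal X$ with $\|e\|\ge\alpha$.

*Step 1: Diagonal Hessians.* Let $\psi(y)=\int_0^y\operatorname{arsinh}(s/\beta)\,ds$, with $\beta>0$ to be chosen. Let $\Psi$ be the sum of $\psi$ over all $Nd$ entries. Property (P1) holds with constant $1/\beta$. Property (P2) follows from $Nd\,\psi(y)\le\psi(Nd\,y)$.

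Fix one resource. Its entries satisfy $\lambda_i-\lambda^\star=H_ie_i$ for some $H_i\in[m,M]$. If $e_i>e_j$ but $\lambda_i\le\lambda_j$, then $e_i$ and $e_j$ have the same strict sign, and their ratio lies in $[1/\kappa,\kappa]$. Since $\psi''(y)\le1/|y|$, in that case $|\psi'(e_i)-\psi'(e_j)|\le\ln\kappa$. Hence on every edge
$$s_{ij}\,[\psi'(e_i)-\psi'(e_j)]\ge|\psi'(e_i)-\psi'(e_j)|-2\ln\kappa.$$
Because $e\in\mathcal X$, an entry of largest magnitude is joined by a path to an entry of the same resource with the opposite sign. By (3),
$$\nabla\Psi(e)^\top v\ge\operatorname{arsinh}\frac{\alpha}{\beta\sqrt{Nd}}-N^2d\ln\kappa.$$
This is at least one for small $\beta$, which gives (P3).

*Step 2: Assumption 4(b).* Take
$$\Psi(e)=\frac1m\sum_i\big[f_i(q_i^\star(t_k)+e_i,t_k)-f_i(q_i^\star(t_k),t_k)\big].$$
On $\mathcal X$, its gradient is $\kappa$-Lipschitz and $\|e\|^2/2\le\Psi(e)\le\kappa\|e\|^2/2$. This gives (P1) and (P2).

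At the time of the reading, let $g_i=(\lambda_i-\lambda^\star)/m$. Strong convexity, connectivity, and (3) give
$$\|e\|^2\le g^\top e=\sum_i(g_i-g_1)^\top e_i\le\sqrt N\|e\|\sum_{\{i,j\}\in\mathcal E}\|g_i-g_j\|_1=\sqrt N\|e\|\,g^\top v.$$
By Assumption 4(b), $\|\Pi g-\nabla\Psi(e)\|\le\|e\|/(2\sqrt NV)$. Therefore $\nabla\Psi(e)^\top v\ge\|e\|/(2\sqrt N)$, which gives (P3).

*Step 3: Descent.* Choose $A_1$ and $b$ to cover both cases, and let
$$a=\min\{\alpha/V,\ b/(3A_1V^2),\ 1/(2\kappa)\}.$$
If $\|e_l\|\ge2\alpha$, then (P1) and (P3) yield
$$\Psi(e_{l+1})\le\Psi(e_l)-ab+A_1a^2V+\tfrac12A_1a^2V^2\le\Psi(e_l)-ab/2.$$
Otherwise $\|e_{l+1}\|\le3\alpha$.

Until the second case first occurs, (P2) gives $\|e_l\|\le A_0\Lambda$. Afterward, $\Psi(e_l)$ is at most the value of $\Psi$ at some point of norm at most $3\alpha$, so $\|e_l\|\le1$. Since $\Psi(e_0)\le A_1\Lambda^2/2$, the second case occurs before step $P$ if $A>\max\{A_0,A_1/(ab)\}$. ∎

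### B. Distributed Algorithm Using Only Local Comparisons

Let $\Lambda=\Lambda_1$ and $P=\lceil A\Lambda^2\rceil$. Set $x=0$ until $t_{n^2}$. In epoch $k\ge n^2$, define
$$t_{k,l}=t_k+\frac{la\,h_k}{2\Lambda P},\qquad l=0,\dots,P.$$
Start with the offset $o_0=0$ and proceed as follows.

1. For $l=0,\dots,P-1$, take a reading $v_l$ at $t_{k,l}$ and set $o_{l+1}=o_l-a\varepsilon_kv_l$. On $[t_{k,l},t_{k,l+1}]$, let $x$ be the blend from $p_k+o_l$ to $p_k+o_{l+1}$.
2. Set $z_k=p_k(t_k)+o_P$. On $[t_{k,P},t_{k+1}]$, let $x$ be the blend from $p_k+o_P$ to $p_{k+1}$.

The curve $x$ is piecewise polynomial and of class $C^{n-1}$, so the input $u_i=c_i^{(n)}+x_i^{(n)}$ realizes it. Agent $i$ computes only the $i$th block of each vector, using its own comparators.

*Theorem 1:* Let Assumptions 1–4 hold. For every $n\ge1$ and every schedule, this algorithm satisfies $\sum_iq_i=\sum_ic_i$ at all times, and
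$$\|q-q^\star\|\le C\bar L\,n!\,h_k^n\ \text{ on epoch }k,\qquad\|u-c^{(n)}\|\le(Cn)^{2n}\bar L.$$
Only finitely many readings are taken in any bounded time interval. With the exponential schedule, $\|q(t)-q^\star(t)\|\le C\rho e^{-nt/T}$.

*Proof:* Every planned value of $x$ is a linear combination of readings. By (3), $x\in\mathcal X$, which is the resource balance.

Assume (6) below $k$, and put $e_l=p_k(t_k)+o_l-r(t_k)$. Lemma 2 gives $\|e_0\|\le\Lambda\varepsilon_k$. It also shows that the physical error at $t_{k,l}$ differs from $e_l$ by at most
$$\Lambda\varepsilon_k(t_{k,l}-t_k)/h_k\le a\varepsilon_k.$$
Lemma 3 now proves (6) at $k$, together with $\|o_l\|\le(A+1)\Lambda\varepsilon_k$.

By Lemma 2, both $p_k$ and $p_{k+1}$ are within $\Lambda\varepsilon_k$ of $r$ on epoch $k$. Hence $\|x-p_k\|$ and $\|x-r\|$ are at most $C\varepsilon_k$ there. In the first $n^2$ epochs, the error is at most $\rho\le\varepsilon_k$.

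Each piece of $x-p_k$ has degree at most $3n$ and lasts at least $h_k/C$. Since $p_k^{(n)}=0$, Lemma 1 gives
$$\|x^{(n)}\|\le C\varepsilon_k\,n!\,(C/h_k)^n\le(Cn)^{2n}\bar L.$$
The remaining claims follow from (4) and (5). ∎

*Remark 2:* If the sampling rate is limited, the schedule can level off at some $h\le h_0$. The ultimate error is then at most $C\bar L\,n!\,h^n$, with $P$ readings per epoch.

### C. Scanning Algorithm Using Relayed Measurements

The preceding algorithm waits for one move to finish before it chooses the next. A preplanned oscillation can visit many more points at a comparable input cost. The correction can then be run afterward on the recorded readings.

In this subsection the agents know the graph. Measurements from the first half of an epoch are relayed to all agents before that epoch ends.

*1) Selection of Parameters:* Let $n\ge2$, use the exponential schedule, and put
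$$D=(N-1)d,\quad B=\Big\lceil\Big(\frac{\ln n}{20\pi D}\Big)^2\Big\rceil,\quad\Lambda=\Lambda_B,\quad J=\Big\lceil\frac{40(A+1)\Lambda\sqrt n}{a}\Big\rceil.$$
Let $w_0,\dots,w_{Q-1}$ be an $(a/8)$-net in the ball of radius $2(A+1)\Lambda$ in $\mathcal X$, with $Q\le(C\Lambda)^D$. Since $\Lambda\le CBn^{1/(10D)}$,
$$Q\Lambda\le BQJ\le CB^{D+2}n^{7/10}\le Cn.\tag{7}$$

Discrete Fourier interpolation gives a 1-periodic trigonometric polynomial $w:\mathbb R\to\mathcal X$ such that
$$w(j/Q)=w_j,\qquad\|w(\zeta)\|\le CQ\Lambda e^{2\pi Q|\operatorname{Im}\zeta|}\quad(\zeta\in\mathbb C).\tag{8}$$

Let $\vartheta(t)=K(e^{t/T}-1)$, so that $\vartheta(t_k)=k$. Put $k_b=n^2+bB$ for $b\ge0$. Let $y=0$ until $t_{k_1}$, noting that $p_{k_0}=0$. For $b\ge1$, let $y$ be the blend from $p_{k_{b-1}}$ to $p_{k_b}$ on $[t_{k_b},t_{k_{b+1}}]$. The agents follow
$$x(t)=y(t)+E(t)\,w(J\vartheta(t)),\tag{9}$$
where the last term is multiplied by $\chi(t/t_{n^2})$ on $[0,t_{n^2}]$.

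In epoch $k\ge n^2$, reading $j$ is taken when $\vartheta=k+j/(JQ)$, for $0\le j<Q$. Every agent then runs the recursion
$$o_0=0,\qquad o_{l+1}=o_l-a\varepsilon_kv_l$$
for $P=\lceil A\Lambda^2\rceil$ steps. Here $v_l$ is the recorded reading whose index $j$ minimizes $\|E(t_k)w_j-o_l\|$, with the smallest index chosen in a tie. Finally, $z_k=y(t_k)+o_P$.

*2) Convergence Analysis:*

*Theorem 2:* Let Assumptions 1–4 hold and let $n\ge2$. The scanning algorithm preserves the resource balance and satisfies
$$\|q(t)-q^\star(t)\|\le Cn\rho e^{-nt/T},\qquad\|u-c^{(n)}\|\le\Big(\frac{Cn}{\ln n}\Big)^{2n}\bar L.$$
If the sampled values of $\lambda$ are relayed in place of the bits, the same bounds can be achieved with $\bar L=L$ and without Assumption 4.

*Proof:* Balance holds because (9) takes values in $\mathcal X$.

*Step 1: Accuracy.* Assume (6) below $k$. On epoch $k$, Lemma 2 and $\chi'\le2\sqrt n$ give
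$$\|y-r\|\le\Lambda\varepsilon_k,\qquad\|\dot y-\dot r\|\le5\sqrt n\,\Lambda\varepsilon_k/h_k.$$
All readings occur within time $T/(J(K+k))\le2h_k/J$ of $t_k$. During that time, $y-r$ changes by at most $a\varepsilon_k/4$, and $E$ changes by at most $\varepsilon_k/J$. Consequently, the physical error at reading $j$ is within $a\varepsilon_k/2$ of
$$y(t_k)+E(t_k)w_j-r(t_k).\tag{10}$$

Put $e_l=y(t_k)+o_l-r(t_k)$. If $\|e_l\|\le A\Lambda\varepsilon_k$, then $\|o_l\|\le(A+1)\Lambda\varepsilon_k$. By (5) and the net property, the selected index satisfies $\|E(t_k)w_j-o_l\|\le a\varepsilon_k/4$. The selected reading therefore meets the hypothesis of Lemma 3.

Induction on $l$ proves (6) at $k$. The error bound follows from (5) and (7)–(9).

*Step 2: Input.* On $[t_{k_b},t_{k_{b+1}}]$, the polynomial $y-p_{k_b}$ is bounded by $2\Lambda\varepsilon_{k_b}$. The interval has length at least $Bh_{k_b+B}$. Lemma 1 and (4) yield
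$$\|y^{(n)}\|\le4\Lambda\bar L\,(n!)^2(250/B)^n.$$

For the last term of (9), take $t$ in epoch $k$ and complex $\zeta$ with $|\zeta-t|\le Bh_k$. Since $Bh_k/T\le B/(K+k)$ and $B\le n$,
$$|E(\zeta)|\le3\varepsilon_k,\qquad|\vartheta(\zeta)-\vartheta(t)|\le4B.$$
By (7) and (8), this term is at most $C^n\varepsilon_k$ on the disc.

During the initial ramp, $|\zeta/t_{n^2}|\le2$, so the extra factor $\chi(\zeta/t_{n^2})$ is at most $C^n$ by Bernstein's inequality. In both cases, Cauchy's estimate bounds the $n$th derivative by $C^n\varepsilon_kn!/(Bh_k)^n$.

Thus $\|x^{(n)}\|\le C^n(n!)^2\bar L/B^n$. The claim follows from $B\ge(\ln n)^2/C$.

*Step 3: Relayed values.* Take $\bar L=L$. Select the index $j$ at which the sampled $\|\Pi\lambda\|$ is least, and put $z_k=y(t_k)+E(t_k)w_j$. At feasible allocations,
$$m\|x-r\|\le\|\Pi\lambda\|\le M\|x-r\|.$$
By (10) and the net property, some sample has physical error at most $a\varepsilon_k$. The selected sample therefore has error at most $\kappa a\varepsilon_k\le\varepsilon_k/2$. Using (10) again gives (6). The rest of the proof is unchanged. ∎

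### D. Input Required by Every Controller

*Definition 1:* A *marginal-cost controller* is a deterministic rule that determines $u$ on $[0,t]$ from the entire signal $\lambda$ on $[0,t]$. It may know $c,m,M,\rho,L$. It *solves a class of problems with input bound $\gamma$* if, for each problem in the class:

- every closed-loop solution on $[0,t]$, $t\ge0$, extends to $[0,\infty)$;
- every global solution satisfies $\|u-c^{(n)}\|\le\gamma$ a.e. and $q-q^\star\to0$.

No restriction is placed on memory, communication, or continuity.

*Theorem 3:* Let $N\ge3$, $\kappa>1$, and $n\ge2$. Consider the quadratic costs that are continuous in time, have diagonal Hessians, and satisfy Assumptions 2 and 3. If a marginal-cost controller solves this class with input bound $\gamma$, then
$$\gamma\ge\Big(\frac{c_0n}{\ln n}\Big)^{2n}L,$$
where $c_0>0$ depends only on $N$ and $\kappa$.

The proof revises the past of the optimum by amounts small enough to be attributed to unknown curvature. These revisions grow faster than the agents can react.

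It suffices to use one resource, since all other resources can be given fixed quadratic costs. For $e\in\mathbb R^N$, define the 1-Lipschitz function
$$\operatorname{sep}(e)=\min_{i\ne j}\sqrt{e_i^2+e_j^2}.$$

*Lemma 4:* For $N\ge3$, there is $c_1\in(0,1]$, depending only on $N$, with the following property for $\theta=c_1/n$. Let $e:[0,2]\to\mathbb R^N$ and $\phi:[0,2]\to[0,\infty)$ be polynomials of degree at most $3n$ on each of $[0,1]$ and $[1,2]$. Then some $\xi\in\mathcal X$ with $\|\xi\|\le1$ satisfies
$$\operatorname{sep}(e(t)-\phi(t)\xi)\ge\theta\phi(t)\qquad(0\le t\le2).$$

*Proof:* Fix $i\ne j$. Where $\phi>0$, the planar rational curve $(e_i,e_j)/\phi$ splits into $O(n)$ arcs on which both coordinates are monotone. Each arc meets $[-2,2]^2$ in a subarc of length at most $8$. The points of the unit disc within distance $\theta$ of the curve therefore have area $O(n\theta)$.

Choose $\xi$ uniformly in the unit ball of $\mathcal X$. Since $N\ge3$, the map $\xi\mapsto(\xi_i,\xi_j)$ sends $\mathcal X$ onto $\mathbb R^2$. Hence $(\xi_i,\xi_j)$ has a density bounded in terms of $N$. For small $c_1$, a union bound over all pairs leaves positive probability of success. ∎

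*Proof of Theorem 3:* We proceed in five steps.

*Step 1: Small orders.* Take constant Hessians and a sinusoidal optimum $r$ with amplitude at most $\rho$ and $\sup\|r^{(n)}\|=L$. The $n$th differences of $x$ with step $h$ are at most $\gamma h^n$. Since $x-r\to0$ and $r$ is periodic, the same holds for $r$. Thus $\gamma\ge L$. After decreasing $c_0$, it suffices to treat $n$ large in terms of $N$ and $\kappa$.

*Step 2: A pulse that is small in the past.* With $\theta$ from Lemma 4, set
$$\nu=\frac{\theta^2}4,\qquad\mu=\frac{\nu(\kappa-1)}{4N(\kappa+1)n^2},\qquad W=\Big\lfloor\frac{n^2}{25\ln^2n}\Big\rfloor.$$
Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Define
$$\phi(t)=\frac\mu2\Big[\mathsf T_n\Big(1+\frac{2t}W\Big)-1\Big]\Big(1-\frac{t^2}{W^2}\Big)^n\quad(|t|\le W),$$
and let $\phi=0$ elsewhere. Then $\phi^{(n-1)}$ is Lipschitz, and
$$\phi(0)=0,\qquad|\phi|\le\mu\text{ on }(-\infty,0],\qquad\phi\ge0\text{ on }[0,\infty),\qquad\phi\ge1\text{ on }[1,2].\tag{11}$$
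To verify the last inequality, note that
$$\mathsf T_n(1+2/W)\ge\tfrac12(1+2/\sqrt W)^n\ge\tfrac12e^{n/\sqrt W}\ge\tfrac12n^5.$$
Moreover, $(1-4/W^2)^n\to1$, and $\mu$ is a constant multiple of $n^{-4}$.

Since $|\phi|\le6^n\mu$, Lemma 1 gives $|\phi^{(n)}|\le\mu\,n!\,(750/W)^n$. For vectors $\xi_j$ in the unit ball of $\mathcal X$, define
$$r_k(t)=\xi_{-1}+\sum_{j=0}^k\xi_j\phi(t-j),\qquad-1\le k\le\infty.$$
All these curves satisfy
$$\|r_k\|\le1+2W6^n\mu,\qquad\|r_k^{(n)}\|\le L_0:=2W\mu\,n!\,(750/W)^n.$$

Choose the units of time and length so that $L=L_0$ and $\rho\ge1+2W6^n\mu$. This is possible by taking both units small with a suitable fixed ratio of length to the $n$th power of time. It leaves $\gamma/L$ unchanged. Every $r_k$ now satisfies Assumption 3.

We show that
$$\gamma\le\mu\,n!\,2^{-n}\tag{12}$$
is impossible. This gives $\gamma/L>(W/1500)^n/(2W)$, which proves the theorem.

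*Step 3: Costs that conceal a revision.* Let $\bar H=(m+M)/2$. Suppose that continuous curves $x$, $r^\circ$, and $r$, with $r\in\mathcal X$, satisfy
$$\operatorname{sep}(x-r^\circ)\ge\nu,\qquad\|r-r^\circ\|\le W\mu.\tag{13}$$
We construct costs with optimum $r$ whose marginal costs along $x$ are
$$\lambda=\bar H(x-r^\circ).\tag{14}$$

Put $e=x-r$ and $\Delta=r-r^\circ$. Then $\operatorname{sep}(e)\ge\nu/2$, so at most one entry of $e$ vanishes. Define
$$\omega_j=\frac{\prod_{l\ne j}e_l^2}{\sum_{j'}\prod_{l\ne j'}e_l^2}.$$
These weights sum to one. For $j\ne i$, the quotient $\omega_j/e_i$ extends continuously across $e_i=0$, and
$$\Big|\frac{\omega_j}{e_i}\Big|\le\frac{|e_i|}{e_i^2+e_j^2}\le\frac2\nu.$$
Set
$$\lambda^\star=\bar H\sum_j\omega_j\Delta_j,\qquad H_i=\bar H\Big[1+\sum_{j\ne i}\frac{\omega_j}{e_i}(\Delta_i-\Delta_j)\Big].$$
Then $|H_i/\bar H-1|\le4NW\mu/\nu\le(\kappa-1)/(\kappa+1)$, so $H_i\in[m,M]$. The costs
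$$f_i(q_i,t)=\tfrac12H_i(t)\,[q_i-c_i(t)-r_i(t)]^2+\lambda^\star(t)q_i\tag{15}$$
are continuous in time and have optimum $q^\star=c+r$. Their marginal costs along $x$ are $H_ie_i+\lambda^\star=\bar H(e_i+\Delta_i)$, as required. Where $\Delta=0$, one has $H_i=\bar H$ and $\lambda^\star=0$.

*Step 4: Choice of the revisions.* Assume (12). We construct the vectors $\xi_k$ and a trajectory $x$, with $r^\circ=r_k$ on $[k,k+1]$. The curve $r^\circ$ is continuous because $\phi(0)=0$.

The induction hypothesis at time $k$ is that $x$ on $[0,k]$ is the controller's response to (14), with $\|x^{(n)}\|\le\gamma$ and $\operatorname{sep}(x-r^\circ)\ge\nu$.

Let $X_k$ be the Taylor polynomial of $x$ of degree $n-1$ at time $k$. By (12), every continuation within the input bound satisfies $\|x-X_k\|\le\mu$ on $[k,k+2]$.

First choose $\xi_{-1}$ by Lemma 4, applied to $X_0$ and the constant function one. This gives the hypothesis at time zero. At time $k\ge0$, choose $\xi_k$ by Lemma 4, applied on $[k,k+2]$ to $X_k-r_{k-1}$ and $\phi(\cdot-k)$. Every continuation within the input bound then satisfies
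$$\operatorname{sep}(x(t)-r_k(t))\ge\theta\phi(t-k)-\mu\qquad(k\le t\le k+2).\tag{16}$$

On $[0,k]$, the difference $r_k-r^\circ$ is a sum of at most $W$ nonzero pulses, each evaluated at a nonpositive argument. By (11), condition (13) holds there with $r=r_k$.

Use the costs (15) with $r=r_k$ on $[0,k]$, and continue them with $H_i=\bar H$ and $\lambda^\star=0$. The resulting problem belongs to the class, and the existing trajectory is a closed-loop solution for it. Extend that solution to time $k+1$. Equation (14) continues to hold.

On $[k,k+1]$, the preceding choice gives $\operatorname{sep}(x-r_{k-1})\ge\theta-\mu$. For $k\ge1$ this follows from (11) and (16), and for $k=0$ from the choice of $\xi_{-1}$. Therefore
$$\operatorname{sep}(x-r_k)\ge\max\{\theta\phi(t-k),\ \theta-\phi(t-k)\}-\mu\ge\frac{\theta^2}2-\mu\ge\nu.$$
This completes the induction.

*Step 5: One problem on which tracking fails.* Condition (13) holds on $[0,\infty)$ with $r=r_\infty$. Step 3 gives a single problem in the class for which the entire constructed trajectory is a closed-loop solution. Its error satisfies $\|x-r_\infty\|\ge\nu/2$ at all times, contradicting convergence. ∎

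*Corollary 1:* Let $N\ge3$, $\kappa>1$, and $n\ge2$, and let Assumption 1 hold. Let $\gamma_n$ be the infimum of the input bounds with which a marginal-cost controller solves all problems satisfying Assumptions 2 and 3. Then
$$\Big(\frac{c_0n}{\ln n}\Big)^{2n}L\le\gamma_n\le\Big(\frac{Cn}{\ln n}\Big)^{2n}L.$$
The same bounds hold when the Hessians are diagonal and only comparison bits are available for relaying.

*Proof:* Combine Theorems 2 and 3. ∎

*Remark 3:* Corollary 1 determines the growth in $n$ for fixed $N,d,\kappa$, up to a factor exponential in $n$. The constants are conservative and are not intended as tuning values. Theorem 3 imposes no derivative bounds on the Hessians, so it does not apply to the narrower class studied in [1].

## V. Illustrative Examples

Both examples are analytical.

### A. Quadratic Costs With Nonidentical Hessians

Let $\nabla f_i(q_i,t)=H_i(t)q_i+g_i(t)$ with $H_i\succeq mI$. Suppose, as in [1], that $H_i$, $g_i$, $c_i$, and their first $n$ derivatives are bounded. Then
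$$\lambda^\star=\Big(\sum_jH_j^{-1}\Big)^{-1}\sum_j(c_j+H_j^{-1}g_j),\qquad q_i^\star=H_i^{-1}(\lambda^\star-g_i).$$
These formulas give Assumption 3, and the bound on $\dot H_i$ gives Assumption 4(b). Theorem 1 thus solves the integrator problem of [1] from sampled signs and known bounds, without access to $H_i$, $g_i$, or any derivative of a marginal cost.

### B. Dispatch With an Irregular Fuel Price

Let $d=1$ and $f_i(q_i,t)=\pi(t)F_i(q_i)$. Suppose that $F_i''$ is bounded away from zero and that the derivatives of $F_i$ of orders $2,\dots,n+1$ are continuous and bounded. Let the demands and their first $n$ derivatives be bounded. The fuel price $\pi$ may be any function with values in $[1,2]$.

The optimum does not depend on $\pi$, and implicit differentiation gives Assumption 3. The measured marginal costs may nevertheless jump or be nowhere differentiable. Assumption 4(a) holds, so Theorem 1 gives exponential tracking with bounded inputs.

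## VI. Conclusion

Under Assumptions 1–4, integrator agents of any order can track a time-varying optimal allocation exactly from local one-bit comparisons, while meeting the demand at all times. For at least three agents with uncertain time-varying curvature, the least sufficient input satisfies $(\gamma_n/L)^{1/n}=\Theta(n^2/\ln^2n)$. It remains open whether the logarithmic saving can be achieved without relaying. The best dependence on the network size and the condition number is also open.
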